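# Which cluster representatives recover the structure of a completely monotone hierarchical Archimedean copula?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several estimators of the structure of a hierarchical Archimedean copula (HAC) repeatedly join the two variables with the largest Kendall's tau and replace them by one representative. We study these procedures at the population level, for nondecreasing representatives and HACs satisfying the completely monotone nesting condition. We first prove an Archimedean version of Harris' inequality. It shows that, below a generator other than independence, representatives inflate Kendall's tau between different branches unless they are maxima of transformed variables. Within each of the five standard families, we then characterize the merge rules that recover a given binary structure for all strictly ordered parameters. Every rule recovers a fully nested structure. For any other structure, the diagonal transformation is the only symmetric rule that always succeeds, so the Kendall transformation does not. Finally, we give a sharp, dimension-free separation condition under which a group of variables is found by all nondecreasing representatives.

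**Keywords:** structure determination, agglomerative clustering, Kendall's tau, Kendall transformation, correlation inequality, Archimedean copula

**MSC:** 62H05, 62H30, 60E15

## 1 Introduction

A hierarchical Archimedean copula (HAC) is obtained by nesting Archimedean copulas (ACs) along a tree, called its *structure*. In applications this tree is usually unknown. It can be assembled from trivariate trees [19] or by supertree methods [20], but many estimators build it by agglomerative clustering with Kendall's tau as the similarity. Górecki, Hofert and Holeňa [6] call such approaches *tau-clustering-based*.

These approaches are of two kinds. The first aggregates *coefficients*: the similarity of two clusters is the minimum, maximum or average of the pairwise values of Kendall's tau [5]. It is proved in [6] that this recovers a binary structure under a sufficient nesting condition, provided the generators have distinct values of Kendall's tau. The choice of the aggregation function is irrelevant there. The second kind aggregates *variables*: each cluster is replaced by one random variable, which we call its *representative*. Examples are the Kendall transformation of Okhrin, Okhrin and Schmid [17] and the diagonal transformation of [4]; see also [13].

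Is the choice of the representative also irrelevant for the structure? The closest earlier work is [4], which shows that the estimator of [17] is not consistent in general and proposes the diagonal transformation as a correction. The correction works because the maxima of two groups are coupled by the parent generator; see also [12, Example 3.3]. However, a representative may distort the parameters and still give the right tree. To our knowledge, neither the direction of the distortion nor its effect on the tree has been determined in general.

This work determines both for nondecreasing representatives, assuming that the distribution is known and satisfies the completely monotone nesting condition of [14]. The results are as follows.

1. If $\psi$ is the generator at the root, then any two decreasing events satisfy
$$P(L\cap L')\ge C_\psi\big(P(L),P(L')\big).$$
For independent variables this is Harris' inequality [8]. It follows that representatives never lower Kendall's tau between different branches. If this value is positive, it is preserved only by maxima of transformed variables (Theorem 1).

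2. Fix a binary tree and a regular one-parameter family, for example Ali–Mikhail–Haq, Clayton, Frank, Gumbel or Joe. A merge rule recovers the tree for all strictly ordered parameters if and only if the tree is fully nested or the rule takes such maxima on the family (Theorem 2). In particular, for every binary tree that is not fully nested, there are parameters at which the Kendall transformation returns a wrong tree.

3. A group with Kendall's tau $\tau_w$ is found by all representatives, in any dimension, if $\tau_w>(1+\sigma_v)/2$. Here $\sigma_v$ is an explicit functional of the parent generator, bounded by the square root of its Kendall's tau. This threshold is sharp (Theorem 3).

Section 2 collects the required facts on HACs, and Section 3 describes the procedures. The theorems are proved in Section 4 and discussed in Section 5. Section 6 concludes.

## 2 Hierarchical Archimedean Copulas

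Let $\mathbb I=[0,1]$, and write $C_\psi(u_1,\dots,u_k)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_k))$ for the AC with generator $\psi$. We use the terminology of [6]. A structure is a rooted tree with leaves $1,\dots,d$ whose other nodes, the *forks*, have at least two children each. The set of leaves below a node $x$ is ${\downarrow}(x)$, with ${\downarrow}(i)=\{i\}$ for a leaf $i$.

Each fork $v$ carries a generator $\psi_v$. Put $C_i(\boldsymbol u)=u_i$ for a leaf $i$, and $C_v=C_{\psi_v}(C_{x_1},\dots,C_{x_k})$ for a fork $v$ with children $x_1,\dots,x_k$. The HAC $C$ is the function attached to the root. Throughout, $\boldsymbol U\sim C$, $\boldsymbol U_A=(U_i)_{i\in A}$, and $\tau_v$ is Kendall's tau of the bivariate copula $C_{\psi_v}$.

**Definition 1.** A HAC is *completely monotone* (c.m.) if all its generators are completely monotone and $\psi_v^{-1}\circ\psi_w$ has a completely monotone derivative whenever the fork $w$ is a child of $v$. It is *ordered* if $\tau_v<\tau_w$ for all such pairs. A binary structure is *fully nested* if no fork has two forks as children.

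A c.m. HAC has the following stochastic representation [9, 11, 14]. Each fork $v$ has a *frailty* $Z_v\in(0,\infty)$ with Laplace transform $\psi_v$. Given $Z_v$, the subtrees rooted at the children of $v$ are independent of each other and of the rest of the tree. A fork $w$ and a leaf $i$ that are children of $v$ satisfy
$$\mathbb E\big(e^{-yZ_w}\mid Z_v\big)=e^{-Z_v\psi_v^{-1}(\psi_w(y))},\qquad U_i=\psi_v(E_i/Z_v),\tag{1}$$
where the $E_i$ are independent standard exponential variables. By iteration, the first formula holds for every fork $w$ below $v$.

Starting this construction from $Z_v=t$, for any $t>0$, gives a law $P_{v,t}$ on $\mathbb I^{{\downarrow}(v)}$ with distribution function
$$P_{v,t}([\boldsymbol 0,\boldsymbol u])=\exp\{-t\,\psi_v^{-1}(C_v(\boldsymbol u))\}.\tag{2}$$

A Borel set $L\subset\mathbb I^m$ is a *lower set* if $\boldsymbol u\in L$ implies $[\boldsymbol 0,\boldsymbol u]\subset L$. We call it a *box* if it differs from some $[\boldsymbol 0,\boldsymbol\beta]$ by a Lebesgue null set.

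**Lemma 1.** *For a c.m. HAC, the law of $\boldsymbol U$ and all laws $P_{v,t}$ are equivalent to Lebesgue measure. Moreover, $P_{v,t}(L\cap L')\ge P_{v,t}(L)P_{v,t}(L')$ for all lower sets $L,L'$.*

*Proof.* Given all frailties, the $U_i$ are independent with positive densities on $(0,1)$. This proves the first claim.

By (1), the conditional laws of $Z_w$ given $Z_v=t$ form a convolution semigroup on $(0,\infty)$, so they increase stochastically with $t$. Generate each frailty by its conditional quantile function, and each $E_i$ as minus the logarithm of a uniform variable. Then, under $P_{v,t}$, all $U_i$ are nondecreasing functions of independent uniform variables. The second claim is therefore Harris' inequality [3, 8]. □

A tilde will denote an independent copy. For continuously distributed $X$ and $Y$, we have $\tau(X,Y)=\mathbb E[\operatorname{sgn}(X-\tilde X)\operatorname{sgn}(Y-\tilde Y)]$. Thus $(1-\tau)/2$ is the probability that the two signs differ, and $1-\tau$ satisfies the triangle inequality.

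For bivariate copulas, the identity $\int K_1\,dK_2=\int K_2\,dK_1$ [16, Section 5.1] gives
$$\tau(K_2)-\tau(K_1)=4\int_{\mathbb I^2}(K_2-K_1)\,d(K_1+K_2).\tag{3}$$
Hence $K_1\le K_2$ implies $\tau(K_1)\le\tau(K_2)$. The inequality is strict if, in addition, $K_1\ne K_2$ and $K_1$ is equivalent to Lebesgue measure.

For a fork $v$, define
$$\Gamma_v=\frac{Z_v-\tilde Z_v}{Z_v+\tilde Z_v},\qquad \sigma_v=\mathbb E|\Gamma_v|.$$

**Lemma 2.** *Let $v$ be a fork of a c.m. HAC and $j\in{\downarrow}(v)$. If $R$ is continuously distributed and conditionally independent of $U_j$ given $Z_v$, then $\tau(R,U_j)\le\sigma_v$. Moreover, $\tau_v\le\sigma_v\le\sqrt{\tau_v}$.*

*Proof.* By (2), $\psi_v^{-1}(U_j)$ is conditionally exponential with rate $Z_v$. Hence $\mathbb E(\operatorname{sgn}(U_j-\tilde U_j)\mid Z_v,\tilde Z_v)=\Gamma_v$, and
$$\tau(R,U_j)=\mathbb E\big[\Gamma_v\,\mathbb E(\operatorname{sgn}(R-\tilde R)\mid Z_v,\tilde Z_v)\big]\le\sigma_v.\tag{4}$$
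Taking $R=U_i$, with $i$ below another child of $v$, gives $\tau_v=\mathbb E\Gamma_v^2$. The remaining bounds follow from $|\Gamma_v|\le1$ and Jensen's inequality. □

**Definition 2.** A family $(\psi_\theta)_{\theta\in\Theta}$ of completely monotone generators, indexed by an open interval, is *regular* if

1. $\psi_\theta^{-1}\circ\psi_\eta$ has a completely monotone derivative whenever $\theta\le\eta$;
2. the bivariate copula $C_\theta=C_{\psi_\theta}$ is pointwise continuous in $\theta$;
3. $\tau(\theta)=\tau(C_\theta)$ is strictly increasing with infimum $0$.

The Ali–Mikhail–Haq, Clayton, Frank, Gumbel and Joe families are regular on the interiors of their completely monotone ranges; see [10] for the first condition.

## 3 Structure determination

**Definition 3.** A *representative* of a nonempty set $A$ of leaves is a continuously distributed variable $R_A=h(\boldsymbol U_A)$, where $h$ is Borel and nondecreasing in each argument. Composing $h$ with the distribution function of $R_A$ does not change Kendall's tau, so we may take $R_A$ to be uniform on $\mathbb I$. With this standardization, $R_A$ and $h$ are of *maximum type* if $\{h\le r\}$ is a box for every $r\in(0,1)$.

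**Remark 1.** For a c.m. HAC, maximum type means that $R_A=\max_{i\in A}f_i(U_i)$ almost surely, with nondecreasing $f_i$. Indeed, such a maximum has boxes as its sublevel sets. Conversely, if the boxes are $[\boldsymbol 0,\boldsymbol\beta(r)]$, take $f_i(u)=\inf\{r\in\mathbb Q\cap(0,1):u\le\beta_i(r)\}$, with $\inf\emptyset=1$.

**Remark 2.** Let $A$ and $B$ be disjoint. By Lemma 1, the law of $(\boldsymbol U_A,\boldsymbol U_B)$ is equivalent to the product of its two margins. Hence the copula of $(R_A,R_B)$ is equivalent to Lebesgue measure, and the strict form of (3) applies to it.

**Algorithm 1.** Structure determination with representatives

```
Input: the distribution of (U_1, ..., U_d)

  1. start with the clusters {1}, ..., {d}, represented by U_1, ..., U_d
  for k = 1, ..., d-1 do
    2. find two current clusters A, B that maximize tau(R_A, R_B)
    3. replace A and B by their union
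    4. choose a representative of the union
  end for

Output: the binary tree formed by all clusters
```

Ties in Step 2 may be broken arbitrarily, and each way of breaking them is called a *run*. A run *finds* a fork $w$ if it forms the cluster ${\downarrow}(w)$. It *recovers* a binary structure if it finds all its forks.

In practice, the new representative is computed from the two old ones.

**Definition 4.** A *merge rule* assigns to every bivariate copula $K$ equivalent to Lebesgue measure a nondecreasing Borel function $h_K$ that is uniformly distributed under $K$. Step 4 then uses $R_{A\cup B}=h_K(R_A,R_B)$, where $\min A<\min B$ and $K$ is the copula of $(R_A,R_B)$.

Up to standardization, the *Kendall transformation* is $h_K(u,u')=K(u,u')$. In its parametric version, $K$ is replaced by a fitted member of a family, and the fit returns $C_\theta$ when $K=C_\theta$. The *diagonal transformation* is the standardized version of $\max(u,u')$. The mean and the minimum are further examples.

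Of these rules, only the diagonal transformation is of maximum type at $C_\theta$. The sublevel sets of $C_\theta$ and of the mean are bounded by strictly decreasing curves, and those of the minimum are L-shaped. More generally, the boxes of a symmetric function of maximum type are squares, so such a function equals the diagonal transformation almost everywhere.

## 4 Justification of approaches based on representatives

Two lemmas prepare the main theorems. The monotonicity in the first is a form of the classical increasing failure rate average property of monotone systems and Poisson shock models [1, 18]. We derive it by the entropy argument behind Han's inequality [7], because this also identifies the case of equality.

**Lemma 3.** *Let $v$ be a fork of a c.m. HAC, and let $L\subset\mathbb I^{{\downarrow}(v)}$ be a lower set with Lebesgue measure in $(0,1)$. Put $S(t)=P_{v,t}(L)$ and $\varphi(t)=-t^{-1}\log S(t)$. Then $\varphi$ is constant if $L$ is a box, and strictly increasing otherwise. In both cases $S$ is strictly decreasing.*

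*Proof.* By Lemma 1, $0<S<1$, so the last claim follows from the others. For a box, $\varphi$ is constant by (2). Also by (2), the componentwise maximum of independent vectors with laws $P_{v,t}$ and $P_{v,t'}$ has law $P_{v,t+t'}$. In particular, $S$ is nonincreasing.

Fix $\delta>0$ and $n\ge2$, and put $\mu=P_{v,\delta}$. The event $G_k=\{\xi_1\vee\dots\vee\xi_k\in L\}$ has probability $S(k\delta)$ when $\xi_1,\dots,\xi_k$ are independent with law $\mu$. Let $Q=\mu^{\otimes n}(\,\cdot\mid G_n)$, and let $Q_k$ be the law of $(\xi_1,\dots,\xi_k)$ under $Q$. Let $H_k$ be the relative entropy of $Q_k$ with respect to $\mu^{\otimes k}$, with $H_0=0$. These entropies are finite because the densities are bounded.

Since $L$ is a lower set, $Q_k$ is concentrated on $G_k$. Jensen's inequality therefore gives
$$H_k\ge-\log S(k\delta),\qquad\text{with equality for }k=n.\tag{5}$$
As $Q$ is exchangeable, $H_{k+1}-2H_k+H_{k-1}$ is the conditional mutual information of $\xi_k$ and $\xi_{k+1}$ given $\xi_1,\dots,\xi_{k-1}$. It is nonnegative, so $k\mapsto H_k$ is convex, and
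$$\delta\varphi(k\delta)\le H_k/k\le H_n/n=\delta\varphi(n\delta),\qquad 1\le k\le n.\tag{6}$$
For arbitrary $t<t'$, let $t''\uparrow t'$ with $t''/t$ rational. Then $\varphi(t)\le\varphi(t'')\le\varphi(t')\,t'/t''$. Hence $\varphi$ is nondecreasing.

Suppose that $\varphi$ is constant on an interval of positive length, and number the coordinates $1,\dots,m$. Choose $n\ge m$ and $\delta$ such that $(n-1)\delta$ and $n\delta$ lie in this interval. Then (6) is an equality for $k=n-1$, so the convex sequence $H_k$ is linear and $H_n=nH_1$. The difference $H_n-nH_1$ is the relative entropy of $Q$ with respect to $Q_1^{\otimes n}$. Thus $Q=Q_1^{\otimes n}$.

Let $\beta_j$ be the essential supremum of the $j$th coordinate under $Q_1$. Under $Q$, the vector $\xi_1\vee\dots\vee\xi_n$ has law $P_{v,n\delta}(\,\cdot\mid L)$ and lies in $[\boldsymbol 0,\boldsymbol\beta]$ almost surely. By Lemma 1, $L\setminus[\boldsymbol 0,\boldsymbol\beta]$ is a null set.

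Conversely, let $u_j<\beta_j$ for all $j$. By independence, there is positive $Q$-probability that the $j$th coordinate of $\xi_j$ exceeds $u_j$ for every $j\le m$. Hence $L$ contains a point above $\boldsymbol u$, and so $\boldsymbol u\in L$. Thus $L$ is a box. □

**Lemma 4.** *In the setting of Lemma 3, let $\kappa=\psi_v^{-1}(P(\boldsymbol U_{{\downarrow}(v)}\in L))$, and let $T:(0,\infty)\to\mathbb I$ be strictly decreasing. Then*
$$\mathbb E[S(Z_v)T(Z_v)]\ge\mathbb E[e^{-\kappa Z_v}T(Z_v)].$$
*Equality holds if $L$ is a box. If $\tau_v>0$, it holds only in this case.*

*Proof.* The function $\Delta(t)=S(t)-e^{-\kappa t}$ has the sign of $\kappa-\varphi(t)$, and $\mathbb E\Delta(Z_v)=0$. If $L$ is a box, this sign is constant, so $\Delta=0$.

Otherwise $\varphi$ is strictly increasing. There is then a $t_0\in(0,\infty)$ with $\Delta>0$ on $(0,t_0)$ and $\Delta<0$ on $(t_0,\infty)$. In
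$$\mathbb E[\Delta(Z_v)T(Z_v)]=\mathbb E\big[\Delta(Z_v)(T(Z_v)-T(t_0))\big],$$
the integrand on the right is positive unless $Z_v=t_0$. If $\tau_v>0$, then $Z_v$ is not constant, so the expectation is positive. □

**Theorem 1.** *Let $v$ be a fork of a c.m. HAC, and write $P(L)=P(\boldsymbol U_{{\downarrow}(v)}\in L)$.*

*(a) All lower sets $L_1,\dots,L_k\subset\mathbb I^{{\downarrow}(v)}$ satisfy*
$$P(L_1\cap\dots\cap L_k)\ge C_{\psi_v}\big(P(L_1),\dots,P(L_k)\big).\tag{7}$$

*(b) For disjoint $A,B\subset{\downarrow}(v)$ and any representatives, the copula of $(R_A,R_B)$ is pointwise at least $C_{\psi_v}$. In particular, $\tau(R_A,R_B)\ge\tau_v$.*

*(c) Let $A$ and $B$ lie below two different children of $v$. If $R_A$ and $R_B$ are of maximum type, their copula is $C_{\psi_v}$. If one of them is not, and $\tau_v>0$, then $\tau(R_A,R_B)>\tau_v$.*

*Proof.* (a) Intersections of lower sets are lower sets, so by induction it suffices to treat $k=2$. The claim is trivial if some $P(L_i)$ is $0$ or $1$. Otherwise put $S_i(t)=P_{v,t}(L_i)$ and $\kappa_i=\psi_v^{-1}(P(L_i))$. Lemma 1 and two applications of Lemma 4 give
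$$P(L_1\cap L_2)\ge\mathbb E[S_1(Z_v)S_2(Z_v)]\ge\mathbb E[S_1(Z_v)e^{-\kappa_2Z_v}]\ge\mathbb E[e^{-(\kappa_1+\kappa_2)Z_v}].\tag{8}$$
The last term equals $\psi_v(\kappa_1+\kappa_2)$.

(b) Apply (a) to the events $\{R_A\le r\}$ and $\{R_B\le r'\}$, and use (3).

(c) The two events are now conditionally independent given $Z_v$, so the first inequality in (8) is an equality. If both representatives are of maximum type, so are the other two, by Lemma 4. If one is not and $\tau_v>0$, then one of these two inequalities is strict for some $r,r'\in(0,1)$. The claim follows from (3). □

We can now decide which procedures recover which structures. The sufficiency of maxima in part (a) is essentially the argument of [4, 6], and is included for completeness.

**Theorem 2.** *(a) Let $C$ be an ordered binary c.m. HAC. If all representatives are of maximum type, or if the structure is fully nested, then every run of Algorithm 1 recovers the structure.*

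*(b) Fix a regular family, a merge rule, and a binary structure that is not fully nested. If $h_{C_\theta}$ is of maximum type for every $\theta\in\Theta$, then every run recovers the structure for every ordered HAC from the family with this structure. Otherwise, there is such a HAC for which every run returns a wrong tree.*

*Proof.* (a) Suppose first that all representatives are of maximum type. Assume inductively that every current cluster has the form ${\downarrow}(x)$. By Theorem 1(c), the similarity of ${\downarrow}(x)$ and ${\downarrow}(y)$ is $\tau_v$, where $v$ is the youngest common ancestor of $x$ and $y$. If $x$ and $y$ are not siblings, one of them has a parent $w$ strictly below $v$. The set ${\downarrow}(w)$ then contains two current clusters with similarity $\tau_w>\tau_v$. Hence Step 2 selects siblings, and the induction continues.

Now let the structure be fully nested and the representatives arbitrary. Assume inductively that the current clusters are $A={\downarrow}(x)$ and singletons, where the sibling of $x$ is a leaf $i$. Initially this holds with $x$ a leaf of the lowest fork. Let $w$ be the parent of $x$. By Theorem 1(b), $\tau(R_A,U_i)\ge\tau_w$, whereas any two leaves outside $A$ have Kendall's tau less than $\tau_w$.

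It remains to show that $\tau(R_A,U_i)>\tau(R_A,U_j)$ for every leaf $j\notin{\downarrow}(w)$. The parent $v$ of $j$ is a proper ancestor of $w$. For $r,u\in(0,1)$, put $S(t)=P_{w,t}(R_A\le r)$ and $T(t)=e^{-t\psi_w^{-1}(u)}$. By (1), $P(U_j\le u\mid Z_v)=\mathbb E(T(Z_w)\mid Z_v)$. Therefore
$$P(R_A\le r,U_i\le u)-P(R_A\le r,U_j\le u)=\mathbb E\operatorname{Cov}\big(S(Z_w),T(Z_w)\mid Z_v\big).$$
Both $S$ and $T$ are strictly decreasing. Moreover, $Z_w$ is not constant given $Z_v$, since otherwise $\psi_v^{-1}\circ\psi_w$ would be linear and $\tau_v=\tau_w$. So the covariance is positive, and the claim follows from (3).

(b) Suppose that every $h_{C_\theta}$ is of maximum type. In the first induction in (a), the two siblings being joined have some copula $C_\theta$, by Theorem 1(c). The sublevel sets of their new representative are thus almost surely of the form $\{R_A\le\beta_1,R_B\le\beta_2\}$, which is a box. Hence all representatives remain of maximum type, and the structure is recovered.

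Suppose now that $h=h_{C_\eta}$ is not of maximum type. Choose $\theta_0\in\Theta$ with $\sqrt{\tau(\theta_0)}<\tau(\eta)$. As the structure is not fully nested, it has two distinct forks $x,y$ whose children are leaves. Name these leaves so that ${\downarrow}(x)=\{1,2\}$ and ${\downarrow}(y)=\{3,4\}$, with representatives $R=h(U_1,U_2)$ and, when $y$ has parameter $\eta$, $R'=h(U_3,U_4)$.

Give $x$ the parameter $\eta$. Give $y$ the parameter $\eta$ as well, unless $x$ and $y$ are siblings. Give every remaining fork the parameter $\theta_0+\varepsilon\ell$, where $\ell$ is its distance from the root. For small $\varepsilon>0$, this defines an ordered HAC $C^\varepsilon$.

As $\varepsilon\to0$, $C^\varepsilon$ converges pointwise to the c.m. HAC $C^0$. Lower sets have Lebesgue null boundaries, so their probabilities converge by Lemma 1. Hence the copulas of the pairs of representatives considered below converge, and so do their values of Kendall's tau. It thus suffices to establish strict inequalities at $\varepsilon=0$. In $C^0$, all forks with parameter $\theta_0$ can be contracted to a single root.

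*Case 1: $x$ and $y$ are siblings.* The first step joins $1$ and $2$. For all distinct $i,j\notin\{1,2\}$, Theorem 1(c) gives $\tau(R,U_i)>\tau(\theta_0)=\tau(U_i,U_j)$. So the second step forms a cluster $\{1,2,i\}$. This is not the leaf set of a fork, because the parent of $x$ has four leaves.

*Case 2: $x$ and $y$ are not siblings.* Apply (8) at the root to $\{R\le r\}$ and $\{R'\le r'\}$. Its three expectations are, in order, the copula of $(R,R')$, the copula of $(R,U_i)$ for any $i\notin\{1,2\}$, and $C_{\theta_0}$. Each inequality between them is strict somewhere, by Lemma 4. Together with (3), Remark 2 and Lemma 2, this gives
$$\tau(R,R')>\tau(R,U_i)>\tau(\theta_0),\qquad \tau(R,U_i)\le\sqrt{\tau(\theta_0)}<\tau(\eta).$$
The same holds with $x$ and $y$ interchanged. Hence the first two steps form $\{1,2\}$ and $\{3,4\}$, and the third forms $\{1,2,3,4\}$. This is not the leaf set of a fork, because $x$ and $y$ are not siblings. □

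The failures just constructed use nearly equal parameters. The last theorem determines how much separation protects a fork against all representatives. It makes no assumption on the separation of the other forks, and the structure need not be binary.

**Theorem 3.** *(a) Let $w$ be a fork of a c.m. HAC, with parent $v$. If*
$$\tau_w>\frac{1+\sigma_v}{2},\tag{9}$$
*then every run of Algorithm 1 finds $w$, for any representatives. In particular, this holds if $\tau_w>(1+\sqrt{\tau_v})/2$.*

*(b) Let $0<s<t<(1+s)/2$. There are ordered c.m. HACs, not necessarily binary, having a fork $w$ with parent $v$ such that $(\sigma_v,\tau_v,\tau_w)$ is arbitrarily close to $(s,s,t)$ and, for suitable representatives, no run finds $w$.*

*Proof.* (a) Suppose that every current cluster is contained in ${\downarrow}(w)$ or disjoint from it, as is true initially. Let $B\subsetneq{\downarrow}(w)$ be a current cluster, and let $A$ be one outside ${\downarrow}(w)$. Choose another current cluster $B'\subset{\downarrow}(w)$ and a leaf $j\in B'$.

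Theorem 1(b) gives $\tau(R_B,R_{B'})\ge\tau_w$ and $\tau(R_B,U_j)\ge\tau_w$. Lemma 2 gives $\tau(R_A,U_j)\le\sigma_v$. By the triangle inequality for $1-\tau$ and (9),
$$\tau(R_A,R_B)\le1+\tau(R_A,U_j)-\tau(R_B,U_j)\le1+\sigma_v-\tau_w<\tau_w\le\tau(R_B,R_{B'}).$$
Thus a proper subset of ${\downarrow}(w)$ is never joined to an outside cluster. Since all clusters are eventually joined, ${\downarrow}(w)$ is formed.

(b) We construct two clusters whose representatives nearly reveal the frailties of $v$ and $w$. They will be joined to each other before $w$ is complete.

*Step 1: the HAC.* Put $D_v=1-s$ and $D_w=1-t$, so that $D_v/2<D_w<D_v$. Choose $D_a\in(0,D_v)$, $D_b\in(0,D_w)$ and $k\in\mathbb N$ with
$$D_aD_b/D_v>D_v-D_w,\qquad 2D_a/k<D_b.\tag{10}$$
For $n\ge2$, consider the following tree.

- The root $v$ has the forks $a$ and $w$ as children.
- The children of $w$ are a fork $b$ and a leaf $c$.
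- The children of $b$ are $n$ leaves.
- The fork $a$ is the root of a complete $n$-ary tree of height $k$.

Put $D_x=D_a(1-j/k)$ if $x$ lies $j$ levels below $a$, and $D_x=0$ for all leaves.

Let $\varepsilon\in(0,1)$. Attach to $v$ an auxiliary parent $o$ with $D_o=1$ and $Z_o=1+\varepsilon W$, where $W$ is uniform on $\mathbb I$. Let $\psi_o$ be the Laplace transform of $Z_o$. For each fork $x$ with parent $p$, define
$$\psi_x(y)=\psi_p(y+\gamma_xy^\varepsilon),\qquad \gamma_x=\tfrac12\log(D_p/D_x)>0.$$
Since $y+\gamma_xy^\varepsilon$ has a completely monotone derivative, this is a c.m. HAC. By (1), we may take
$$Z_x=Z_p+(\gamma_xZ_pY_x^\varepsilon)^{1/\varepsilon},\tag{11}$$
where the $Y_x$ are independent with Laplace transform $e^{-y^\varepsilon}$. For a leaf $i$ with parent $p$, put $Z_i=Z_p/E_i$, so that $U_i$ is a strictly increasing function of $Z_i$.

*Step 2: Kendall's tau between frailties.* Let $x,y$ be nodes with disjoint leaf sets and youngest common ancestor $z$. We claim that, as $\varepsilon\to0$,
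$$\tau(Z_x,Z_y)\to\rho(x,y):=1-D_z+\frac{D_xD_y}{D_z}.\tag{12}$$

The variable $Y_x^{-\varepsilon}$ converges in law to a standard exponential variable $E_x$ [2]. By a quantile coupling, we may assume almost sure convergence, in each of two independent copies of the model. Call a fork $x$ *quiet* if $\min(E_q,\tilde E_q)>\gamma_q$ for every $q$ on the path from $v$ to $x$, endpoints included. Regard $o$ as quiet and all leaves as not quiet. Then each node $x$ is quiet with probability $D_x$.

Put $\Lambda_x=\log(Z_x/\tilde Z_x)$, and let $p$ be the parent of $x$. Almost surely, the following statements hold.

- If $x$ is quiet, the increments (11) along its path are exponentially small in $1/\varepsilon$, in both copies. Hence $\Lambda_x\to0$, and $\Lambda_x$ eventually has the sign of $W-\tilde W$.
- If $p$ is quiet and $x$ is not, then $\Lambda_x$ eventually has the sign of $\tilde E_x-E_x$. For a leaf, this holds because $\Lambda_x\to\log(\tilde E_x/E_x)$. For a fork, $\varepsilon\Lambda_x\to\log^+(\gamma_x/E_x)-\log^+(\gamma_x/\tilde E_x)\ne0$, so that also $|\Lambda_x|\to\infty$.
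- If $\Lambda_p\to\pm\infty$, then $\Lambda_x\to\pm\infty$ with the same sign. This is clear for a leaf. For a fork, (11) and $Z_p\ge1$ give $\varepsilon\log Z_x=\log Z_p+O(1)$, and hence $\varepsilon\Lambda_x=\Lambda_p+O(1)$.

So the limiting sign of $\Lambda_x$ is $\operatorname{sgn}(W-\tilde W)$ if $x$ is quiet. Otherwise it is $\operatorname{sgn}(\tilde E_q-E_q)$, where $q$ is the first node on the path to $x$ that is not quiet. These signs are independent, symmetric, and independent of the set of quiet nodes.

The limiting signs at $x$ and $y$ therefore coincide if $z$ is not quiet, or if $x$ and $y$ are both quiet. In all other cases they are independent. The two events are disjoint and have probabilities $1-D_z$ and $D_xD_y/D_z$. This proves (12).

Taking leaves in (12) shows that $\tau_z\to1-D_z$ for every fork $z$. Hence the HAC is ordered for small $\varepsilon$, and $(\tau_v,\tau_w)\to(s,t)$. Also, $\sigma_v=\mathbb E|\tanh(\Lambda_v/2)|\to1-D_v=s$. None of these quantities depends on $n$.

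*Step 3: the representatives.* Let $M_x$ be the arithmetic mean of $\boldsymbol U_{{\downarrow}(x)}$. Represent a cluster $A$ by $M_x$, where ${\downarrow}(x)$ is a largest leaf set of a node contained in $A$.

Let $x$ be $b$ or a fork in the subtree rooted at $a$. Given $Z_x$, the variable $M_x$ is an average of $n$ independent, identically distributed variables in $\mathbb I$. By (2), their conditional mean is $m_x(Z_x)$, where $m_x(r)=\int_0^\infty\psi_x(y/r)e^{-y}\,dy$ is strictly increasing. So $M_x-m_x(Z_x)\to0$ in mean square as $n\to\infty$.

The frailties are continuously distributed. Hence, for fixed $\varepsilon$, $\tau(M_x,M_y)\to\tau(Z_x,Z_y)$ whenever $x$ and $y$ are such forks or leaves. Up to symmetries of the tree, the number of pairs $(x,y)$ is finite and does not depend on $n$. By taking $\varepsilon$ small and then $n$ large, we can therefore ensure that every strict inequality between their values $\rho(x,y)$ also holds between the values $\tau(M_x,M_y)$.

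*Step 4: the run.* For siblings $j$ levels below $a$, (12) gives
$$\rho_j=1-\frac{D_a}{k}\Big(2-\frac1{k-j+1}\Big).$$
By (10), $\rho_k>\dots>\rho_1>1-D_b$. Any pair whose youngest common ancestor lies $j-1$ levels below $a$ has $\rho\le\rho_j$. Any pair containing a leaf of $w$ has $\rho\le1-D_b$.

Suppose that the clusters in ${\downarrow}(a)$ are the leaf sets of the nodes at level $j$, and that the leaves of $w$ are singletons. Initially this holds with $j=k$. As long as only clusters below a common node at level $j-1$ are joined, any two clusters below such a node are represented by siblings at level $j$. They have $\rho=\rho_j$, and all other pairs have smaller values. So all nodes at level $j-1$ are completed before anything else is joined. By downward induction, ${\downarrow}(a)$ is formed while the leaves of $w$ are still singletons.

Proper subsets of ${\downarrow}(b)$ are represented by leaves. Their value of $\rho$ is $1-D_b$ with each other, $1-D_w$ with $c$, and $1-D_v$ with $a$. Also $\rho(a,c)=1-D_v$. Hence ${\downarrow}(b)$ is formed next. Three clusters remain, and (10) gives
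$$\rho(a,b)=1-D_v+\frac{D_aD_b}{D_v}>1-D_w=\rho(b,c)>\rho(a,c).$$
Thus ${\downarrow}(a)$ is joined to ${\downarrow}(b)$, and $w$ is not found. □

## 5 Discussion

The failure of the Kendall transformation can be computed explicitly in dimension four. Consider the Gumbel family $\psi_\theta(y)=\exp(-y^{1/\theta})$ and the HAC
$$C_{\theta_0}\big(C_{\theta_1}(u_1,u_2),C_{\theta_2}(u_3,u_4)\big),\qquad 2=\theta_0<\theta_2<\theta_1.$$
The first step joins $1$ and $2$. Put $R=C_{\theta_1}(U_1,U_2)$ and $\alpha=2/\theta_1$, and let $v$ be the root.

Given $Z_v=t$, the variables $\psi_{\theta_1}^{-1}(U_1)$ and $\psi_{\theta_1}^{-1}(U_2)$ have joint survival function $F(y_1+y_2)$, where $F(y)=e^{-ty^\alpha}$. Their sum has survival function $F(y)-yF'(y)$. It follows that $t\,\psi_{\theta_0}^{-1}(R)$ is a mixture of gamma laws with shapes $1$ and $2$ and weights $1-\alpha$ and $\alpha$. Comparing two such variables through the beta distribution gives
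$$\mathbb E\big(\operatorname{sgn}(R-\tilde R)\mid Z_v,\tilde Z_v\big)=\Gamma_v+\tfrac12\alpha^2\,\Gamma_v(1-\Gamma_v^2).$$
Here $Z_v=1/(2N^2)$ with $N$ standard normal, so $\Gamma_v$ is the cosine of a uniform angle. By (4),
$$\tau(R,U_3)=\tau(R,U_4)=\frac12+\frac{\alpha^2}{16}=\frac12+\frac{(1-\tau(\theta_1))^2}{4}.$$
The returned tree is wrong whenever $\tau(\theta_2)$ is below this value, for example when $\tau(\theta_1)=0.55$ and $\tau(\theta_2)=0.54$. All comparisons involved are strict. Hence any implementation that estimates these coefficients consistently selects a wrong tree with probability tending to one.

The failures in Theorem 2(b) occur before any representative of three or more variables is used. They therefore affect every variant of the Kendall transformation, however it treats larger clusters. Theorem 1 also gives the direction of the distortion: in a regular family, inverting Kendall's tau between a Kendall-transformed pair and its sibling always gives too large a parameter. This happens even for fully nested structures, where the tree is right.

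Inequality (7) is not specific to clustering. It applies, for example, to sums of risks $F_i^{-1}(U_i)$ with arbitrary margins $F_i$. If the totals of the groups below the children of a fork $v$ are continuously distributed, their copula is pointwise at least $C_{\psi_v}$.

Complete monotonicity cannot be replaced in Theorem 1 by the weaker nesting condition used in [6]. The trivariate AC with generator $(1-y)_+^2$ satisfies that condition. It is the law of $U_i=(1-X_i)^2$, with $(X_1,X_2,X_3)$ uniform on the unit simplex [15], and its pairwise Kendall's tau is $-1/3$. But $C_\psi(U_1,U_2)=X_3^2$, which has Kendall's tau $-1$ with $U_3$.

Finally, Theorem 3 is sharp in terms of $\sigma_v$ and over all representatives. If only $\tau_v$ is given, it places the critical value of $\tau_w$ between $(1+\tau_v)/2$ and $(1+\sqrt{\tau_v})/2$, in the approximate sense of part (b). Both bounds tend to $1/2$ as $\tau_v\to0$. Thus a group with Kendall's tau close to $0.49$ can be missed even when its parent is arbitrarily close to independence. We have not determined the exact critical value as a function of $\tau_v$, nor the corresponding value for the Kendall transformation alone.

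## 6 Conclusion

For completely monotone HACs, the choice of a nondecreasing cluster representative affects the structure that is obtained. By an Archimedean form of Harris' inequality, every representative not of maximum type inflates positive dependence between branches. This does not affect the recovery of ordered fully nested structures, or of forks satisfying (9). For any other binary structure and any regular family, the merge rules that succeed at all ordered parameters are exactly those of maximum type on the family, and the diagonal transformation is the only symmetric one.
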